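# Learning from Positive and Unlabeled Data beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers trained on $n$ positive and $n'$ unlabeled samples are known to obey generalization error bounds of order $1/\sqrt n+1/\sqrt{n'}$. In this paper, we show that this order can be improved in polynomial time for every fixed margin. We first estimate the hidden labels by a linear program that does not use the class prior, and derive error bounds in terms of these estimates. We then show that, for data separable with margin $1/B$ and $n=n'$, an error of $\widetilde O(n^{-1/2-4/B^2})$ is attained in polynomial time, with a degree independent of $B$. More generally, time $n^{rB^2/4+O(1)}$ gives error $\widetilde O(n^{-\beta(r)})$, where $\beta(r)=1/2+r$ for $r\le1/4$ and $\beta(r)=1-(1-\sqrt r)^2$ for $1/4\le r\le1$. Finally, we prove that this curve is optimal in the statistical query model, including the constant $1/4$ as $B$ grows. Our bounds extend to non-separable data at the cost of a constant multiple of the best margin error.

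## 1 Introduction

Suppose that we are given $n$ samples from the positive class and $n'$ unlabeled samples, and wish to tell the two classes apart. This task, *PU classification* [1, 2], arises whenever negative samples are hard to collect, for example in outlier detection from a set of known inliers.

du Plessis, Niu, and Sugiyama [1, Theorem 2] bounded the misclassification rate of every kernel classifier by two empirical terms, a confidence term, and

$$\Big(\frac{\pi}{\sqrt n}+\frac{2}{\sqrt{n'}}\Big)B. \tag{1}$$

Here $\pi$ is the class prior and $1/B$ is the normalized margin ($B=C_\alpha C_k/\eta$ in their notation). One empirical term needs $\pi$, and the other needs the hidden labels of the unlabeled data. Later analyses with a known prior avoid the hidden labels and allow convex training, but have the same order [3, 4, 5].

Rates close to $1/n$ are known for VC classes under separability [6, 7] or low noise [8], so that order is not itself new. These results minimize a zero-one criterion. For kernel classifiers, an exhaustive search as in [9] takes time $n^{O(B^2)}$, and running it on a subsample does not beat (1) until the time is $n^{\Omega(B^2)}$. For the related problem of random label noise, [10] gives evidence that efficient learners cannot beat the square-root order. That lower bound covers $2^{B^c}$ statistical queries, a number that does not grow with $n$. To our knowledge, the range between these two extremes has remained open. We make three contributions:

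- We give generalization error bounds in which the hidden labels are replaced by the solution of a linear program. The class prior is not needed to compute it.

- We show that an extra factor $T$ in running time multiplies the error $n^{-1/2}$ by $T^{-4/B^2}$ on separable data, up to logarithms. This continues down to $n^{-3/4}$, after which a second regime leads to $n^{-1}$. In particular, one polynomial running time improves the order of (1) for every fixed margin.

- We prove matching upper and lower bounds for this trade-off in the statistical query model. The optimal curve turns out to be the detection boundary for sparse Gaussian mixtures [11, 12], with the logarithm of the running time in the role of signal strength.

## 2 PU classification as linear programming

In this section, we describe how the hidden labels are estimated.

**Problem setting:** Let $P_1$ and $P_{-1}$ be the class-conditional distributions and $P_X=\pi P_1+(1-\pi)P_{-1}$. We observe independent samples $x_1,\dots,x_n\sim P_1$ and $x'_1,\dots,x'_{n'}\sim P_X$. The label $y'_j$ of $x'_j$ is hidden. We write

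$$z_j=\mathbb 1\{y'_j=1\},\qquad N=\min\{n,\pi n'\}.$$

Let $k$ be a measurable kernel with $k(x,x)\le1$ whose reproducing kernel Hilbert space is separable, with norm $\|\cdot\|$. After rescaling, the function class of [1] lies in $\{f:\|f\|\le B\}$, and its surrogate loss is $\ell(z)=\min\{1,\max\{0,1-z\}\}$. We assume $B\ge3$. The *misclassification rate* and the *margin error* are

$$R(f)=\Pr(yf(x)\le0),\qquad L(f)=\Pr(yf(x)<1).$$

The data is *separable* if $L(g)=0$ for some $g$ with $\|g\|\le B$. The symbol $\lesssim$ hides universal constants, and $\bar\Phi$ is the upper tail of the standard normal distribution.

**Random filters:** The method has a *budget* $D\ge5$, an *offset* $v\in[0,D]$, and a confidence parameter $\delta\in(0,1/5]$. Put

$$q=\bar\Phi(v),\qquad p=\bar\Phi(v+D),\qquad b=\frac{BD}2,\qquad u=\frac D2+v\sqrt{1-B^{-2}},$$

$$M=\Big\lceil\frac{64\,n\ln((n+n')/\delta)}{\bar\Phi(b)}\Big\rceil,\qquad t=\ln\frac{4M}{\delta}.$$

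A *filter* is a set

$$A=\{x: k(x,x)>0,\ W(x)\ge u\sqrt{k(x,x)}\},$$

where $W$ is a centered Gaussian process with covariance $k$. We draw $M$ independent filters $A_1,\dots,A_M$. Only their values on the samples are needed, and these are generated from the Gram matrix. Filters of this kind are borrowed from near-neighbor search [13].

**Linear program:** Let $\widehat P$ be the empirical distribution of the positive samples. For an integer $s\ge1$, define

$$\tau_s=\frac{t}{\min\{n,s\}},\qquad \Delta_s(\mu)=4\sqrt{\mu\tau_s}+8\tau_s .$$

We look for soft labels $a\in[0,1]^{n'}$ such that

$$\sum_{j}a_j=s,\qquad \sum_{j:\,x'_j\in A_l}a_j\le\Big\lfloor s\big(\widehat P(A_l)+\Delta_s(\widehat P(A_l))\big)\Big\rfloor\quad(l=1,\dots,M). \tag{2}$$

We take the largest feasible $s\le n'$ and any solution $a$ for it, or $a=0$ if no $s$ is feasible. Thus we keep as much unlabeled data as possible, provided that no filter finds more of it than the positive data can explain. Similar principles underlie class-prior estimation in [14, 15]. Here we use the solution $a$ itself.

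**Running time:** We count arithmetic operations, kernel evaluations, and random draws. Program (2) has $n'$ variables and integer data. The ellipsoid method solves it with $\mathrm{poly}(n')$ scans of the constraints [16]. The total time is $M\cdot\mathrm{poly}(n+n')$, with a universal degree. Moreover, $1/\bar\Phi(b)\le 3b\,e^{B^2D^2/8}$.

## 3 Generalization error bounds without hidden labels

In this section, we bound the misclassification rate by the observable quantity

$$\widehat R_a(f)=\frac1{n'}\sum_{j=1}^{n'}\big[a_j\ell(f(x'_j))+(1-a_j)\ell(-f(x'_j))\big].$$

Fix any $g$ with $\|g\|\le B$, which the method does not need to know, and define

$$\mathcal E=\frac1q\Big(L(g)+\pi\sqrt{\frac{pt}{N}}+\frac{\pi t}{N}\Big). \tag{3}$$

The idea is as follows. A fraction $\bar\Phi(b)$ of the filters happen to be correlated with $g$. Such a filter contains a negative point with probability at least $q$, and a positive point with probability at most $p$. A single filter may be a poor classifier. However, the sampling noise inside it is of order $\sqrt{p/N}$ rather than $\sqrt{1/N}$. Program (2) benefits from these filters without having to identify them. All proofs are in Appendix A.

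**Theorem 1.** *There are universal constants $c_0,C>0$ such that, if $\mathcal E\le c_0\pi$, the following holds with probability at least $1-8\delta$. The soft labels satisfy*

$$\frac1{n'}\sum_{j}|a_j-z_j|\le C\mathcal E, \tag{4}$$

*and every $f$ with $\|f\|\le B$ satisfies both*

$$R(f)\le\widehat R_a(f)+C\mathcal E+\frac{2B}{\sqrt{n'}}+\sqrt{\frac{\ln(1/\delta)}{2n'}}, \tag{5}$$

$$R(f)\le4\widehat R_a(f)+C\Big(\mathcal E+\frac{B^2\ln n'+\ln(1/\delta)}{n'}\Big). \tag{6}$$

**Theorem 2.** *A kernel classifier $\widehat f$ with $\|\widehat f\|\le3B$ and at most $3B^2$ support vectors can be computed in time $M\cdot\mathrm{poly}(n+n')$, without knowledge of $\pi$, such that the following holds. If $\mathcal E\le c_0\pi$, then with probability at least $1-9\delta$,*

$$R(\widehat f)\lesssim\mathcal E+\frac{B^2\ln n'+\ln(1/\delta)}{n'}. \tag{7}$$

The condition $\mathcal E\le c_0\pi$ says that $\mathcal E$ is a constant factor below the error $\pi$ of always predicting the negative class.

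## 4 Effect of the computational budget

In this section, we choose $D$ and $v$ and compare the outcome with (1). Define

$$\beta(r)=\begin{cases}\frac12+r& 0<r\le\frac14,\\[2pt] 1-(1-\sqrt r)^2&\frac14\le r\le1.\end{cases}$$

**Corollary 3.** *Fix $B$, $\delta$, and $r\in(0,1]$, and let $N\to\infty$ with $\ln(n+n')=O(\ln N)$. With $D=\sqrt{2r\ln N}$, the running time is $O(N^{rB^2/4})\cdot\mathrm{poly}(n+n')$. Each of the following holds with probability at least $1-9\delta$.*

*(i) If the data is separable and $v=\sqrt{2\ln N}\min\{\sqrt r,1-\sqrt r\}$, then*

$$R(\widehat f)=O\big(\pi B^2N^{-\beta(r)}\ln^{3/2}N\big).$$

*(ii) If $L(g)\le c_0\pi/4$ and $v=0$, then*

$$R(\widehat f)\lesssim L(g)+O\big(\pi B^2N^{-(1+r)/2}\ln N\big).$$

The choice of $D$ and $v$ needs $N$ only up to a constant factor. For a fixed unknown prior, $\min\{n,n'\}$ can be used in its place.

**Polynomial time:** Let $B\ge4$, $r=4/B^2$, and $n=n'$, with $\pi$ fixed. Then $N^{rB^2/4}=N$, so the degree of the running time does not depend on $B$. On separable data the error is

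$$\widetilde O\big(n^{-1/2-4/B^2}\big),$$

which is smaller than (1) by a power of $n$. Larger budgets give $\widetilde O(n^{-3/4})$ in time $n^{B^2/16+O(1)}$ and $\widetilde O(n^{-1})$ in time $n^{B^2/4+O(1)}$.

**Comparison with full supervision:** In the same setting, $\mathcal E=o(n^{-1/2})$. The remainder in (5) is therefore $\sqrt2+o(1)$ times that of the standard margin bound for $2n$ labeled samples. The corresponding factor in [1] is $2\sqrt2$, for a bound that contains the hidden labels.

**Limitations:** The polynomial-time gain is asymptotic, since $D\ge5$ then requires $\ln N\gtrsim B^2$. Also, $L(g)$ enters (7) with a constant factor. For very noisy data with a known prior, the excess risk bounds of [4] can thus be sharper.

## 5 Necessity of the budget for statistical query learners

In this section, we show that $\beta(r)$ is the optimal exponent for learners that access the data through averages.

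**Statistical queries:** We use the $\mathrm{VSTAT}(n)$ model [17]. The learner adaptively chooses a function $\varphi$ with values in $[0,1]$, together with one of $P_1$ and $P_X$. If $\varphi$ has mean $\mu$ under that distribution, the oracle may return any number within

$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\}$$

of $\mu$. This is the accuracy that $n$ samples provide. The learner may be randomized and may output any classifier.

Let $\mathcal D_B$ be the family of separable problems with $\pi=1/2$ for the linear kernel on a Euclidean unit ball of any dimension.

**Theorem 4.** *Fix $B\ge5$ and $r\in(0,1)$. For all sufficiently large $n$, the following statements hold.*

*(i) There is a learner making at most $n^{rB^2/4+4}$ queries whose misclassification rate is $O(n^{-\beta(r)}\sqrt{\ln n})$ with probability at least $2/3$, for every problem in $\mathcal D_B$ and every valid oracle.*

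*(ii) For every learner making at most $n^{r(B-2)^2/4}/10$ queries, there are a problem in $\mathcal D_B$ and a valid oracle for which its misclassification rate is at least $n^{-\beta(r)}/20$ with probability at least $2/3$.*

Hence the number of queries needed for error $n^{-\beta+o(1)}$ is $n^{r(\beta)B^2/4+O(B)}$, where

$$r(\beta)=\begin{cases}\beta-\frac12&\frac12<\beta\le\frac34,\\[2pt](1-\sqrt{1-\beta})^2&\frac34\le\beta<1.\end{cases}$$

This function is the detection boundary of [11, 12].

The lower bound uses hypercontractivity, as do lower bounds for near-neighbor search [13, 18]. It needs no complexity assumption, but it does not constrain algorithms outside the query model. For $B\ge8$, the proof also works in dimension $O(B^2\ln n)$, with $B-2$ replaced by $0.4B-1$.

## 6 Conclusion

We studied how the generalization error of PU classification depends on computation. A linear program over random filters estimates the hidden labels without the class prior. On separable data, it improves the square-root order in polynomial time for every fixed margin, and it approaches order $1/n$ as the budget grows. The resulting trade-off is optimal for statistical query learners. Whether general algorithms can improve on it is left open.

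## A Proofs of Theorems

We use the following forms of the Bernstein and Chernoff inequalities. If $\widehat\mu$ is the average of $m$ independent Bernoulli variables and $\mathbb E\widehat\mu=\mu$, then for $h>0$ and $0<\alpha<1$,

$$\Pr\big(|\widehat\mu-\mu|>\sqrt{2\mu h/m}+h/m\big)\le2e^{-h}, \tag{8}$$

$$\Pr(\widehat\mu>2\mu+3h/m)\le e^{-h},\qquad \Pr(\widehat\mu<(1-\alpha)\mu)\le e^{-\alpha^2m\mu/2}. \tag{9}$$

Shifting the variable in the integral that defines $\bar\Phi$ gives $p\le e^{-D^2/2}q\le q/1000$.

### A.1 Averaging the correlated filters

Take an orthonormal basis $(e_i)$ of the Hilbert space and independent standard normal variables $\xi_i$. Realize the process as $W(x)=\sum_i\xi_ie_i(x)$, setting it to zero where the series diverges. For each $x$, the series converges almost surely.

For $g\neq0$ with $\|g\|\le B$, the variable $\zeta=-\sum_i\xi_i\langle g,e_i\rangle/\|g\|$ is standard normal. Call a filter *good* if $\zeta\ge b$. Let $\psi(x)$ be the fraction of the good filters that contain $x$.

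**Lemma 5.** *Suppose $q\ge1/n$. With probability at least $1-\delta$, there are at least $32n\ln((n+n')/\delta)$ good filters. Given any values $\zeta_1,\dots,\zeta_M$ for which this holds, each fixed $x$ satisfies*

$$g(x)\le-1\ \Rightarrow\ \psi(x)\ge\tfrac34q,\qquad g(x)\ge1\ \Rightarrow\ \psi(x)\le2p+\tfrac1n \tag{10}$$

*with probability at least $1-\delta/(n+n')$.*

*Proof.* The first claim follows from (9) with $\alpha=1/2$.

Let $|g(x)|\ge1$ and put $c=-g(x)/(\|g\|\sqrt{k(x,x)})$. Then $1/B\le|c|\le1$ and

$$W(x)/\sqrt{k(x,x)}=c\zeta+\sqrt{1-c^2}\,Z,$$

where $Z$ is standard normal and independent of $\zeta$. The function $F(c)=(u-bc)/\sqrt{1-c^2}$ has derivative $(cu-b)/(1-c^2)^{3/2}$. Since $0<u\le3D/2\le b$, it is decreasing on $(-1,1)$.

Now condition on a value $\zeta\ge b$.

- If $g(x)\le-1$, then $c\ge1/B$, so $\Pr(x\in A)\ge\bar\Phi(F(c))\ge\bar\Phi(F(1/B))=q$.
- If $g(x)\ge1$, then $c\le-1/B$, so $\Pr(x\in A)\le\bar\Phi(F(c))\le\bar\Phi(F(-1/B))\le p$.

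For $c=1$ and $c=-1$ the probabilities are $1$ and $0$, so the conclusions still hold. The filters are conditionally independent. Applying (9) with $\alpha=1/4$ and $h=\ln((n+n')/\delta)$ gives (10). $\square$

### A.2 Proof of Theorem 1

Write $L=L(g)$ and $n_+=\sum_jz_j$. The assumption gives $1/n\le t/N\le c_0q$ and $L<1$, so $g\ne0$. We take $c_0$ sufficiently small throughout.

**Concentration:** By (9) and Lemma 5, the following hold together with probability at least $1-5\delta$:

- $\pi n'/2\le n_+\le2\pi n'$, and hence $\tau:=\tau_{n_+}\le2t/N$.
- The fraction of $i$ with $g(x_i)<1$ is at most $2L/\pi+3t/n$.
- The fraction of $j$ with $y'_jg(x'_j)<1$ is at most $2L+3t/n'$.
- Property (10) holds at all $n+n'$ samples.

Let $\widehat P'$ be the empirical distribution of the $n_+$ hidden positives. Given the filters and the labels, these points are independent draws from $P_1$. Apply (8) with $h=t$ and a union bound. Outside an event of probability $\delta$, for every filter $A$, both $\widehat P(A)$ and $\widehat P'(A)$ are within $\sqrt{2P_1(A)\tau}+\tau$ of $P_1(A)$. This implies $P_1(A)\le2\widehat P(A)+4\tau$, and therefore

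$$|\widehat P'(A)-\widehat P(A)|\le\Delta_{n_+}(\widehat P(A)). \tag{11}$$

**Recovery of the labels:** By (11), the integer vector $z$ is feasible for (2) with $s=n_+$. The selected $s$ thus satisfies $s\ge n_+$, which gives $\Delta_s\le\Delta_{n_+}$.

Put $\bar\psi=\frac1n\sum_i\psi(x_i)$ and $\Delta=\Delta_{n_+}(\bar\psi)$. The events above and $2\sqrt{(L/\pi)(t/N)}\le L/\pi+t/N$ give

$$\bar\psi\le2p+\frac{2L}\pi+\frac{4t}N,\qquad \Delta\lesssim\sqrt{\frac{pt}N}+\frac L\pi+\frac tN=\frac{q\mathcal E}{\pi}.$$

For small $c_0$, it follows that $\bar\psi+\Delta\le q/2$ and $2p+1/n\le q/4$.

Average (2) and (11) over the good filters. Since $\Delta_{n_+}$ is concave,

$$\sum_ja_j\psi(x'_j)\le s(\bar\psi+\Delta),\qquad \sum_jz_j\psi(x'_j)\ge n_+(\bar\psi-\Delta).$$

Subtract these and use $\sum_j(a_j-z_j)=s-n_+\ge0$ to obtain

$$\sum_j(a_j-z_j)\Big(\psi(x'_j)-\frac q2\Big)\le2n_+\Delta. \tag{12}$$

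The factor $a_j-z_j$ is nonnegative for negative samples and nonpositive for positive samples. By (10), the $j$th term of (12) is therefore at least $\frac q4|a_j-z_j|$ whenever $y'_jg(x'_j)\ge1$. Every other term is at least $-1\ge\frac q4|a_j-z_j|-2$. Using $1/n'\le\pi/N$, we get

$$\frac q4\cdot\frac1{n'}\sum_j|a_j-z_j|\le4\pi\Delta+4L+\frac{6t}{n'}\lesssim q\mathcal E.$$

This proves (4).

**Uniform bounds:** Let $\widehat R_z(f)=\frac1{n'}\sum_j\ell(y'_jf(x'_j))$. Since $0\le\ell\le1$, (4) gives $|\widehat R_a(f)-\widehat R_z(f)|\lesssim\mathcal E$ for every $f$. The standard margin bound [19, Theorems 4.4 and 5.5] states that, with probability at least $1-\delta$, all $f$ with $\|f\|\le B$ satisfy

$$R(f)\le\widehat R_z(f)+\frac{2B}{\sqrt{n'}}+\sqrt{\frac{\ln(1/\delta)}{2n'}}.$$

This yields (5).

For (6) we follow [20]. The PAC-Bayes theorem [21] concerns a fixed prior $\Pi$ and a $\{0,1\}$-valued loss. It states that, with probability at least $1-\delta$, the empirical and expected losses $\widehat G$ and $G$ of every posterior $\Pi'$ satisfy

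$$\mathrm{kl}(\widehat G\,\|\,G)\le\kappa:=\frac{\mathrm{KL}(\Pi'\|\Pi)+\ln((n'+1)/\delta)}{n'},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\mathrm{kl}(\widehat G\|G)\ge(G-\widehat G)^2/(2G)$ for $G\ge\widehat G$, we have $G\le2\widehat G+2\kappa$.

Let $\Pi$ and $\Pi'$ be the laws of the coefficient sequences of $\sigma W$ and $f+\sigma W$, with $\sigma^{-2}=32\ln n'$. Then $\mathrm{KL}(\Pi'\|\Pi)=16\|f\|^2\ln n'$. Let the loss indicate a margin of at most $1/4$. Because $\Pr(\sigma W(x)\ge1/4)\le1/n'$, we have $G\ge R(f)-1/n'$ and $\widehat G\le2\widehat R_z(f)+1/n'$. Thus all $f$ with $\|f\|\le3B$ satisfy

$$R(f)-4\widehat R_z(f)\lesssim\frac{B^2\ln n'+\ln(1/\delta)}{n'}. \tag{13}$$

This yields (6). The total failure probability is at most $8\delta$. $\square$

### A.3 Proof of Theorem 2

It remains to fit the estimated labels up to a constant factor. This is known to be possible in time $2^{\widetilde O(B^2)}$ times a polynomial [22]. We give a short argument based on the perceptron.

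Work on the event of Appendix A.2. Let $\widetilde y_j=1$ if $a_j\ge1/2$, and $\widetilde y_j=-1$ otherwise. At most $2\sum_j|a_j-z_j|$ of these labels are wrong. Call $j$ *clean* if $\widetilde y_jg(x'_j)\ge1$. The number $w$ of indices that are not clean satisfies $w\lesssim n'\mathcal E$.

Let $J=\lfloor3B^2\rfloor+1$ and $f_0=0$. Given $f_i$, put $V_i=\{j:\widetilde y_jf_i(x'_j)<1\}$. If $V_i$ is empty, stop. Otherwise draw $j$ uniformly from $V_i$ and set

$$f_{i+1}=f_i+\widetilde y_jk(x'_j,\cdot).$$

Each step increases the squared norm by at most $3$. If the first $i$ draws are clean, then $i\le\langle f_i,g\rangle\le B\sqrt{3i}$, so $i<J$.

As long as $|V_i|>2w$, the next draw is clean with probability at least $1/2$. Hence, with probability at least $2^{-J}$, some $i<J$ has $|V_i|\le2w$.

Make $\lceil2^J\ln(1/\delta)\rceil$ independent runs, and let $\widehat f$ be the iterate with $i<J$ that has the smallest $|V_i|$. It has at most $3B^2$ support vectors and norm at most $3B$. With probability at least $1-\delta$,

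$$n'\widehat R_z(\widehat f)\le2w+2\sum_j|a_j-z_j|\lesssim n'\mathcal E,$$

and (13) gives (7). Since $D\ge5$, we have $J2^J\lesssim e^{B^2D^2/8}\le1/\bar\Phi(b)$. The runs therefore fit within the stated time. $\square$

### A.4 Proof of Corollary 3

We have $e^{B^2D^2/8}=N^{rB^2/4}$, which gives the running time and $t=O(B^2\ln N)$. We use the Gaussian tail bounds

$$1/q\lesssim(1+v)e^{v^2/2},\qquad p\le e^{-(v+D)^2/2}.$$

In (i), $v\le D$ as required, and there are two cases.

- If $r\le1/4$, then $1/q\lesssim N^r\sqrt{\ln N}$ and $p\le N^{-4r}$.
- If $r\ge1/4$, then $1/q\lesssim N^{(1-\sqrt r)^2}\sqrt{\ln N}$ and $p\le1/N$.

In both cases,

$$\frac1q\Big(\sqrt{\frac pN}+\frac1N\Big)\lesssim N^{-\beta(r)}\sqrt{\ln N}. \tag{14}$$

In (ii), $q=1/2$ and $p\le N^{-r}$. In each part, $\mathcal E\le c_0\pi$ for large $N$, and Theorem 2 gives the claim. $\square$

### A.5 Proof of Theorem 4(i)

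Choose $D$ and $v$ as in Corollary 3(i), with $n$ in place of $N$. Draw the filters with $n'=n$ and $\delta=1/5$. For large $n$, we have $2p+1/n\le q/4$.

Let $g$ be a separator and $z(x)=\mathbb 1\{g(x)>0\}$. By Lemma 5 and Markov's inequality, with probability at least $2/3$, property (10) holds outside a set of $P_X$-measure at most $1/n$. We assume this event.

**The learner:** We replace (2) by the boosting procedure of [23]. Maintain a function $a$ with values in $[0,1]$, initially zero. For a set $S$, let

$$\Lambda(S)=\mathbb E_X[(a-z)\mathbb 1_S]=\mathbb E_X[a\mathbb 1_S]-\tfrac12P_1(S).$$

In each round, query the two means on the right for the following sets: all filters, the whole space, and $S_0=\{a\le1/2\}$.

If the answers imply that $\Lambda(S)\ge1/n$ for one such set, subtract $\mathbb 1_S/n$ from $a$. Otherwise, if they imply that $\Lambda(S)\le-1/n$ for one such set, add $\mathbb 1_S/n$. Then clip $a$ to $[0,1]$. When no update is possible, stop and predict $-1$ exactly on $S_0$.

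Each update decreases $\mathbb E_X(a-z)^2$ by at least $1/n^2$. There are thus at most $2(M+2)(n^2+1)\le n^{rB^2/4+4}$ queries.

**Its error:** Any mean $\mu'$ that is compatible with an answer differs from the true mean $\mu$ by $O(1/n+\sqrt{\mu/n})$. Also, $\mathbb E_X[a\mathbb 1_S]\le|\Lambda(S)|+P_1(S)$. At termination, every tested set therefore satisfies

$$|\Lambda(S)|\lesssim\frac1n+\sqrt{\frac{P_1(S)}n}. \tag{15}$$

Let $E_-=\mathbb E_X[a(1-z)]$ and $E_+=\mathbb E_X[(1-a)z]$. For the whole space, (15) gives $E_+\le E_-+O(n^{-1/2})$.

Next, average (15) over the good filters. The mean of $\psi$ under $P_1$ is at most $2p+3/n$, so

$$\tfrac34qE_--\big(2p+\tfrac1n\big)E_+-\tfrac2n\ \le\ \mathbb E_X[(a-z)\psi]\ \lesssim\ \sqrt{p/n}+1/n.$$

Together, these inequalities give $E_-\lesssim(\sqrt{p/n}+1/n)/q$.

Finally, $\Lambda(S_0)\le E_--P_1(S_0)/4$, so (15) gives $P_1(S_0)\lesssim E_-+1/n$. The misclassification rate is at most $2E_-+P_1(S_0)/2$, and (14) completes the proof. $\square$

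### A.6 Proof of Theorem 4(ii)

Write $\beta=\beta(r)$ and set

$$\rho=\frac2{B-2},\qquad\omega=\frac1{3B},\qquad\varepsilon=\frac{n^{-\beta}}8,\qquad d=\Big\lceil\frac{C_1\ln n}{\omega^2\rho^2}\Big\rceil,$$

where $C_1$ is a large universal constant. Let $\Gamma=\mathcal N(0,I_d)$ and $Q_\theta=\mathcal N(\rho\theta,(1-\rho^2)I_d)$. We draw $\theta\sim\Gamma$, so that $\mathbb E_\theta Q_\theta=\Gamma$.

**Hard problems:** Call $\theta$ *typical* if $|\|\theta\|^2-d|\le\omega d/2$. By the Gaussian and chi-squared tail bounds, $\theta$ is typical with probability at least $1-n^{-2}$. By the same bounds, for typical $\theta$ the sets

$$S_+=\{\|x\|^2\le(1+\omega)d,\ \langle\theta,x\rangle\le\omega\rho d\},$$

$$S_-=\{\|x\|^2\le(1+\omega)d,\ \langle\theta,x\rangle\ge(1-\omega)\rho d\}$$

satisfy $\Gamma(S_+)\ge1-n^{-2}$ and $Q_\theta(S_-)\ge1-n^{-2}$.

With $\nu=\rho/(2+\rho)$, map $\mathbb R^d$ into the unit ball of $\mathbb R^{d+1}$ by

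$$\iota(x)=\Big(\sqrt{\tfrac{1-\nu}{(1+\omega)d}}\;x,\ \sqrt\nu\Big)\quad\text{if }\|x\|^2\le(1+\omega)d,$$

and by $\iota(x)=0$ otherwise. Let $g_\theta$ be the linear function that, in the first case, satisfies

$$g_\theta(\iota(x))=\frac{1-2\langle\theta,x\rangle/(\rho d)}{1-2\omega}.$$

It is at least $1$ on $\iota(S_+)$. It is at most $-1$ on $\iota(S_-)$ and at the point $o=(0,-1)$. For typical $\theta$,

$$\|g_\theta\|\le\frac{1+\omega}{1-2\omega}\sqrt{\frac4{\rho^2(1-\nu)}+\frac1\nu}=\frac{1+\omega}{1-2\omega}\Big(\frac2\rho+1\Big)\le B. \tag{16}$$

Define, as images under $\iota$,

$$P_1=\Gamma(\cdot\mid S_+),\qquad P_{-1}=2\varepsilon\,Q_\theta(\cdot\mid S_-)+(1-2\varepsilon)\delta_o,$$

where $\delta_o$ is the point mass at $o$. With $\pi=1/2$, this problem belongs to $\mathcal D_B$. Below we compose all functions with $\iota$ and write $\Gamma\varphi$ for the mean of $\varphi$ under $\Gamma$.

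**Reference answers:** Answer a query $\varphi$ to $P_1$ by $\Gamma\varphi$. For typical $\theta$, this is within $n^{-2}$ of the true mean and is therefore valid. Answer a query to $P_X$ by

$$\big(\tfrac12+\varepsilon\big)\Gamma\varphi+\big(\tfrac12-\varepsilon\big)\varphi(o).$$

This differs from the true mean $\mu$ by at most $\varepsilon|Q_\theta\varphi-\Gamma\varphi|+n^{-2}$. Neither answer depends on $\theta$.

We show that the second answer is valid for most $\theta$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $\Gamma\varphi\le1/2$, and put $\bar p=\max\{\Gamma\varphi,1/n\}$.

Gaussian hypercontractivity [24] states that, for $K\ge1$,

$$\big(\mathbb E_\theta|Q_\theta\varphi|^K\big)^{1/K}\le\|\varphi\|_{L^{1+\rho^2(K-1)}(\Gamma)}.$$

Take $\lambda=\max\{1,\sqrt r/(1-\sqrt r)\}$ and $K=\lambda/\rho^2$. Since $0\le\varphi\le1$, the right-hand side is at most $\bar p^{1/(1+\lambda)}$. Direct substitution shows that

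$$1+\frac r\lambda-\frac1{1+\lambda}=\beta.$$

By Markov's inequality, except with probability $n^{-rK/\lambda}=n^{-r/\rho^2}$,

$$Q_\theta\varphi\le n^{r/\lambda}\,\bar p^{1/(1+\lambda)}\le n^{\beta-1/2}\sqrt{\bar p}.$$

The last step uses $\lambda\ge1$ and $\bar p\ge1/n$. The same final bound holds for $\Gamma\varphi$. The error of the reference answer is then at most

$$\tfrac18\sqrt{\bar p/n}+n^{-2}\le\tfrac14\sqrt{\bar p/n}.$$

If $\bar p=1/n$, this is within the tolerance. Otherwise, concavity of $\mu(1-\mu)$ gives

$$\mu(1-\mu)\ge\tfrac12P_1\varphi\,(1-P_1\varphi)\ge\tfrac12\big(\tfrac{\bar p}2-n^{-2}\big)\ge\tfrac{\bar p}8,$$

so the answer is again within the tolerance.

**Error of the learner:** Fix the learner's random choices and run it on the reference answers. Its queries and its output do not depend on $\theta$. It makes at most $n^{r/\rho^2}/10$ queries. Thus, except with probability $1/10+n^{-2}$, the vector $\theta$ is typical and all answers are valid.

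Let $H$ be the set of $x$ for which the output labels $\iota(x)$ negative. The misclassification rate is at least

$$\tfrac12\Gamma(H)+\varepsilon\,(1-Q_\theta(H))-n^{-2}.$$

If $\Gamma(H)\ge\varepsilon$, this is at least $\varepsilon/2-n^{-2}$. If $\Gamma(H)<\varepsilon$, Markov's inequality gives $Q_\theta(H)\le1/2$ except with probability $2\varepsilon$, and the same bound follows. For large $n$,

$$\varepsilon/2-n^{-2}\ge n^{-\beta}/20,\qquad 1/10+n^{-2}+2\varepsilon<1/3.$$

Averaging over the learner's random choices yields a typical $\theta$ for which, with probability at least $2/3$, all reference answers are valid and the error is at least $n^{-\beta}/20$. For this $\theta$, let the oracle return the reference answer when it is valid and the exact mean otherwise. This proves the claim.

For $B\ge8$, the choice $\omega=1/4$ and $2/\rho=0.4B-1$ also satisfies (16). It gives $d=O(B^2\ln n)$, which proves the remark after Theorem 4. $\square$
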